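# Minimax-Optimal Model-Free Learning from a Single Trajectory in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Ryu and Aggarwal showed that a model-free method finds an $\varepsilon$-optimal policy of a weakly communicating average-reward MDP from one behavior trajectory of length $\widetilde O(t_{\rm hit}+t_{\rm cov}H/\varepsilon+H^2/(d_{\min}\varepsilon^2))$. Here $H$ is the optimal bias span, and $t_{\rm hit}$, $t_{\rm cov}$ and $d_{\min}$ are the entrance time, cover time and smallest stationary probability of the behavior chain. We reduce this length to
$$\widetilde O\Big(t_{\rm hit}+t_{\rm cov}+\frac{H}{d_{\min}\varepsilon^2}\Big)$$
for every $\varepsilon\le 1$, and prove that all three terms are necessary even with unlimited memory. Our method stores $\widetilde O(|\mathcal S||\mathcal A|)$ numbers and takes no problem-dependent input. Its guarantee depends only on how well the actions of one optimal policy are covered. For communicating MDPs, we attain the displayed bound with a stopping rule.

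## 1 Introduction

A learner that observes one trajectory cannot choose where its next sample comes from. This matters little if it stores an empirical model, since it can collect transitions first and plan afterwards. A model-free learner, meaning one with $\widetilde O(|\mathcal S||\mathcal A|)$ memory, must use transitions as they arrive.

The method SAVIC of Lee, Ryu and Aggarwal [5] handles this by waiting, in each of about $H/\varepsilon$ iterations, until every recurrent state-action pair has been sampled. Its bound therefore multiplies the cover time by $H/\varepsilon$. Its statistical term is also quadratic in $H$.

**Contribution.** We remove both losses and determine the minimax trajectory length up to logarithmic factors (Table 1). Our method, Random-Snapshot Value Iteration (RSVI), updates the current state at every step and never waits for coverage. Its only inputs are the trajectory length and the confidence level. The full bound replaces $1/d_{\min}$ by the average inverse visitation probability along an optimal policy, and replaces $t_{\rm cov}$ by a hitting time of that policy's state-action pairs.

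| Method | MDP class | Trajectory length, up to logarithms |
|---|---|---|
| SAVIC [5] | weakly communicating | $t_{\rm hit}+t_{\rm cov}H/\varepsilon+H^2/(d_{\min}\varepsilon^2)$ |
| SAVIC+ [5], with stopping rule | communicating | $t_{\rm cov}H/\varepsilon+H^2/(d_{\min}\varepsilon^2)$ |
| [2] with the sampler of [5] | weakly communicating | $t_{\rm hit}+t_{\rm cov}H/\varepsilon+H/(d_{\min}\varepsilon^2)$ |
| **RSVI (Theorem 3.3)** | weakly communicating | $t_{\rm hit}+t_{\rm cov}+H/(d_{\min}\varepsilon^2)$ |
| **RSVI+ (Theorem 3.4)**, with stopping rule | communicating | $t_{\rm cov}+H/(d_{\min}\varepsilon^2)$ |
| **Lower bound (Theorem 4.1)** | weakly communicating | $t_{\rm hit}+t_{\rm cov}+H/(d_{\min}\varepsilon^2)$ |

*Table 1: Bounds for a fixed behavior policy. All upper bounds are model-free. The third row is not stated in [2]. It results from simulating each sampling round of that generative-model algorithm on the trajectory.*

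### 1.1 Prior works

**Average-reward MDPs.** With a generative model, the minimax sample complexity is $\widetilde\Theta(|\mathcal S||\mathcal A|H/\varepsilon^2)$ [16, 19]. Model-free methods first reached quadratic dependence on $H$ [4]. Zurek and Chen [21] obtained the optimal rate for small $\varepsilon$, and Chen, Lu and Zhang [2] obtained it for all $\varepsilon$. Model-based results cover offline data under single-policy coverage [22] and trajectories that the learner controls [15, 17]. An average of inverse sampling weights, similar to our coverage coefficient, appears in [17].

A recent preprint on $\lambda$-targeted Q-learning [23] also studies minimax-optimal average-reward learning. Its single-trajectory version spends one block of the trajectory on each outer iteration. We have not compared its bound with ours term by term, and we do not claim linear dependence on $H$ by itself as new.

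**Asynchronous methods.** For discounted MDPs, variance-reduced and pessimistic Q-learning have optimal leading terms, with burn-in costs that multiply the mixing time by powers of the horizon [6, 18]. The closest work on the cost of Markovian sampling is by Peng [7, 8], who obtains hitting-time bounds for discounted TD learning and Q-learning. The Q-learning bound keeps the suboptimal quartic dependence on the horizon.

**Value iteration.** Several of our ingredients come from earlier work:

- Monotone lower bounds that certify a policy are from [13], and total-variance arguments are from [1].
- Value snapshots at dyadic scales are used in [2], with optimistic, synchronous and rate-limited updates. Our updates are pessimistic, asynchronous and not rate-limited, and our snapshot times are drawn as in a skip list [9].
- The discounted reduction follows [16], and selecting the horizon by a certified lower bound follows [20].
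- Our confidence bound is a variant of betting and logarithmic-smoothing bounds [11, 12].

The main new step is to control the errors of all snapshot levels by an entropy inequality weighted by return times.

### 1.2 Preliminaries and notations

**Average reward.** Let $(\mathcal S,\mathcal A,P,r)$ be an MDP with $S$ states, $A$ actions and known rewards in $[0,1]$. Write $Pf(s,a)=\sum_yP(y\mid s,a)f(y)$. A stationary policy $\pi$ has state transition matrix $P^\pi$, reward vector $r^\pi$, Cesàro limit $P^\pi_\star$ and average reward $J^\pi=P^\pi_\star r^\pi$. It is $\varepsilon$-optimal if $J^\pi(s)\ge J^\star-\varepsilon$ for every $s$, where $J^\star$ is the optimal average reward.

We write $\|f\|_{\rm sp}=\max f-\min f$, $f^+=\max\{f,0\}$ and $\nu(f)=\sum_s\nu(s)f(s)$. Products and inequalities of vectors are entrywise. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

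**Fact 1** ([10, Chapters 8–9]). *A weakly communicating MDP has a set $\mathcal R$ of states that is closed under every action and irreducible under every policy that gives all actions positive probability. States outside $\mathcal R$ are transient under every stationary policy. Moreover, $J^\star$ is constant, and some $h^\star$ satisfies*
$$J^\star+h^\star(s)=\max_a\{r(s,a)+Ph^\star(s,a)\}.$$
*Every deterministic policy $\pi^\star$ attaining these maxima is optimal.*

The MDP is communicating when $\mathcal R=\mathcal S$. Fix $h^\star$ and $\pi^\star$, and let $H=\max\{1,\|h^\star\|_{\rm sp}\}$. The span used in [5] is that of $Q^\star=r-J^\star+Ph^\star$, which lies between $\|h^\star\|_{\rm sp}$ and $\|h^\star\|_{\rm sp}+1$.

**The trajectory.** The learner observes $x_t=(s_t,a_t)$, where $s_0$ is arbitrary, $a_t\sim\pi_b(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid x_t)$. As in [5], the fixed behavior policy $\pi_b$ gives every action positive probability. Its chain may be periodic. We use the following quantities.

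- $d$ is the stationary distribution on $\mathcal R\times\mathcal A$, and $d_{\min}=\min_x d(x)$.
- $t_{\rm hit}$ is the largest expected time to enter $\mathcal R$.
- $t_{\rm cov}$ is the largest expected number of pairs observed, starting in $\mathcal R\times\mathcal A$, until all of $\mathcal R\times\mathcal A$ has appeared.

**Discounting and coverage.** For a horizon $L\ge1$, put $\gamma=1-1/L$. Let $V^\pi_L=(I-\gamma P^\pi)^{-1}r^\pi$ and $V_L^\star=\max_\pi V_L^\pi$.

For a deterministic policy $\pi$, write $\bar s=(s,\pi(s))$ and $\tau_s=\min\{t\ge0:x_t=\bar s\}$. Let $\nu^\pi_{y,L}$ be row $y$ of the stochastic matrix $L^{-1}(I-\gamma P^\pi)^{-1}$. Define
$$t_\pi=1+\max_{y,s\in\mathcal R}\mathbb E_y\tau_s,\qquad \kappa^\pi_L=\max_{y\in\mathcal R}\sum_{s\in\mathcal R}\frac{\nu^\pi_{y,L}(s)}{d(\bar s)},\qquad \kappa_\varepsilon=\sup_{L\ge H/\varepsilon}\kappa_L^{\pi^\star},$$
where $\mathbb E_y$ refers to the behavior trajectory started at state $y$. Then
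$$t_\pi\le t_{\rm cov},\qquad 1\le\kappa^\pi_L\le 1/d_{\min},\qquad 1\le\kappa_\varepsilon\le1/d_{\min}.$$

For trajectory length $n$ and failure probability $\delta$, we set $\iota=\lceil10\ln(2nSA/\delta)\rceil$.

## 2 Estimation along a Single Trajectory

This section gives three tools, with proofs in Appendix A. Fix a deterministic policy $\pi$ throughout. We also use the following consequence of Markov's inequality and the Markov property.

**Fact 2.** *Suppose that, from every starting state, the expected number of steps needed to make $k$ visits to a given set is at most $\tau$. Then $\iota\lceil2\tau\rceil$ steps suffice with probability at least $1-2^{-\iota}$.*

### 2.1 Return times

Let $\rho_s$ be the return time of the behavior chain from $\bar s$ to $\bar s$. For $z\in[0,1)$ and $y,s\in\mathcal R$, define, with $0^0=1$,
$$p(y,s)=1-\mathbb E_yz^{\tau_s},\qquad q(s)=1-\mathbb Ez^{\rho_s},\qquad \omega(s)=\frac1{d(\bar s)q(s)}.$$
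Suppose each time step is marked independently with probability $1-z$. Then $p(y,s)$ is the probability of a mark before $\bar s$ is reached from $y$, and $q(s)$ is the probability that an excursion from $\bar s$ contains a mark.

**Lemma 2.1.** *For every $s\in\mathcal R$:*

- *(a) $\sum_yP^\pi(s,y)p(y,s)\le q(s)$ and $p(s,s)\le q(s)$.*
- *(b) $\sum_yP^\pi(s,y)(\omega(s)-\omega(y))^+\le1/d(\bar s)$.*
- *(c) $1-(1-z)t_\pi\le d(\bar s)q(s)/(1-z)\le1$.*

Part (a) is a generating-function form of a consequence of Kac's formula. From a random successor of $\bar s$, the chain reaches $\bar s$ in expected time $1/d(\bar s)-1$, however large the cover time is.

### 2.2 A confidence bound without a range parameter

For a shift $u>0$, define
$$\mathrm{LCB}_u(N,\Sigma)=\exp\Big(\frac{\Sigma-\iota}{N}\Big)-u\quad(N\ge1),\qquad \mathrm{LCB}_u(0,0)=-u.$$

**Lemma 2.2.** *Fix a time $b$, a pair $x$ and $u>0$. Let $F:\mathcal S\to[0,\infty)$ be determined before $a_b$ is drawn. For $t\ge b$, let $N_t$ count the times $i\in[b,t)$ with $x_i=x$, and let $\Sigma_t$ be the sum of $\ln(F(s_{i+1})+u)$ over those times. With conditional probability at least $1-2e^{-\iota}$, for all $t\ge b$ and all $v\ge0$,*
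$$0\le PF(x)-\mathrm{LCB}_u(N_t,\Sigma_t)\le\sum_yP(y\mid x)\frac{(F(y)-v)^2}{F(y)+u}+\frac{2\iota(v+u)}{\max\{N_t,1\}}.$$

### 2.3 A weighted entropy inequality

For $v,v'\ge0$, let $\chi(v,v')=(v-v')^2/(v+v')$, with $\chi(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. For $D\ge0$ and arbitrary $f$, put
$$\mathcal XD(s)=\sum_yP^\pi(s,y)\chi(D(y),D(s)),\qquad \Gamma f(s)=\sum_yP^\pi(s,y)(f(y)-f(s))^2.$$

**Lemma 2.3.** *Let $L\ge2$, and let $\nu$ be a distribution on $\mathcal R$ with $\gamma\nu P^\pi\le\nu$. For $w\ge0$, $0\le D\le L$ and $\eta>0$,*
$$\nu(w\,\mathcal XD)\le2\eta\,\nu(w)+4\ln\Big(1+\frac L\eta\Big)\Big[\nu\big(w|D-\gamma P^\pi D|\big)+\sum_{s,y}\nu(s)P^\pi(s,y)(w(s)-w(y))^+D(y)\Big].\tag{1}$$
*Moreover, every $f$ satisfies*
$$\nu(\Gamma f)\le4\,\nu\big(f\,(f-\gamma P^\pi f)\big).\tag{2}$$

Inequality (2) is a total-variance bound of the usual kind. Inequality (1) is a weighted, discounted relative of the comparison between Dirichlet forms and entropy dissipation in [3]. It depends on the range of $D$ only through a logarithm, which is why our updates need no rate limit.

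## 3 Random-Snapshot Value Iteration

### 3.1 Framework overview

For one horizon $L$, Algorithm 1 maintains a nondecreasing value vector $V$ and snapshots $U_0\ge\dots\ge U_m\ge U_{m+1}=0$ of its earlier values. Level $j$ is refreshed at rate $2^{-j}$. Before each update,
$$PV=\sum_{j=0}^mP(U_j-U_{j+1}).$$
Each summand is bounded from below using the transitions observed since that level was last refreshed.

Let $T=2^m$ be the largest power of two not exceeding $n/\iota^3$. Let $\mathcal U$ be the set of integer powers of two in $[1/n,2n^2]$. We assume $n\ge2\iota^3$; otherwise the output is arbitrary.

> **Algorithm 1: SNAP$(n,L,\delta)$**
>
> Initialize $V=U_0=\dots=U_{m+1}=0$ and an arbitrary deterministic policy $\hat\pi$. Set $N_j(x)=\Sigma_{j,u}(x)=0$ for all $0\le j\le m$, $u\in\mathcal U$ and pairs $x$.
>
> For $t=0,\dots,n-1$:
>
> 1. **Update.** For each action $a$, compute
> $$\hat Q(a)=r(s_t,a)+\gamma\sum_{j=0}^m\max_{u\in\mathcal U}\mathrm{LCB}_u\big(N_j(s_t,a),\Sigma_{j,u}(s_t,a)\big).$$
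> Let $\hat a$ be a maximizer. If $\min\{L,\hat Q(\hat a)\}>V(s_t)$, set $V(s_t)\gets\min\{L,\hat Q(\hat a)\}$ and $\hat\pi(s_t)\gets\hat a$.
> 2. **Snapshot.** Independently draw $\xi_t\in\{0,\dots,m\}$ with $\mathbb P(\xi_t\ge j)=2^{-j}$. For every $j\le\xi_t$, set $U_j\gets V$ and reset all entries of $N_j$ and $\Sigma_{j,u}$ to zero.
> 3. **Record.** Observe $a_t$ and $s_{t+1}$. For every $j\le m$, increase $N_j(x_t)$ by one, and for every $u\in\mathcal U$ add $\ln(U_j(s_{t+1})-U_{j+1}(s_{t+1})+u)$ to $\Sigma_{j,u}(x_t)$.
>
> Output $(\hat V_L,\hat\pi_L)=(V,\hat\pi)$.

> **Algorithm 2: RSVI$(n,\delta)$**
>
> Run SNAP$(n,L,\delta)$ in parallel on the same trajectory for all powers of two $L\in[2,n]$. Let $R$ be the set of states seen at times in $[n/2,n]$. Output $\hat\pi_L$ for a horizon $L$ that maximizes $\min_{s\in R}\hat V_L(s)/L$.

RSVI stores $O(SA\log^3n)$ real numbers. Its selection rule rests on the following standard comparisons (cf. [16, 20]).

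**Lemma 3.1.** *Consider a weakly communicating MDP.*

- *(a) All entries of $V_L^{\pi^\star}$ and $V^\star_L$ lie in $[LJ^\star-H,LJ^\star+H]$. Also, $\|V_L^\star-V_L^{\pi^\star}\|_\infty\le H$ and $LJ^\star\le\max_s V_L^\star(s)$.*
- *(b) If $V\le r^\pi+\gamma P^\pi V$, then $V\le V^\pi_L$, and $J^\pi(s)\ge\min_{\mathcal R}V/L$ for every $s\in\mathcal S$.*

### 3.2 Finite sample complexity for weakly communicating MDPs

The main technical result concerns a single horizon.

**Proposition 3.2.** *There is a universal constant $C_0\ge1$ with the following property. Consider a weakly communicating MDP, a horizon $2\le L\le n$ and a deterministic policy $\pi$. Put $g_\pi=\|V_L^\star-V_L^\pi\|_\infty$ and $H_\pi=\max\{1,\|V_L^\pi\|_{\rm sp}\}$. If $n\ge C_0(\iota\,t_{\rm hit}+\iota^3t_\pi)$, then with probability at least $1-\delta/(2n)$,*
$$\hat V_L\le r^{\hat\pi_L}+\gamma P^{\hat\pi_L}\hat V_L\qquad\text{and}\qquad\max_{\mathcal R}(V_L^\star-\hat V_L)\le13g_\pi+\frac{H_\pi}2+\frac{C_0\,\iota^{17}\kappa_L^\pi L^2}{n}.$$

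The proof, in Appendix B, tracks the Bellman residual of $\pi$. Lemma 2.1 converts between the residual at snapshot times and the residual at visits. At visits, its positive part is bounded by the estimation errors of the snapshot differences. Lemmas 2.2 and 2.3 bound those errors by a small multiple of the residual itself, plus a statistical term. This gives a contraction between consecutive top-level snapshots.

Taking $\pi=\pi^\star$ gives our main theorem.

**Theorem 3.3.** *Consider a weakly communicating MDP, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. If*
$$n\ge C\iota^{17}\Big(t_{\rm hit}+t_{\pi^\star}+\frac{H\kappa_\varepsilon}{\varepsilon^2}\Big),$$
*then RSVI$(n,\delta)$ returns a deterministic $\varepsilon$-optimal policy with probability at least $1-\delta$. In particular, its sample complexity is*
$$\widetilde O\Big(t_{\rm hit}+t_{\rm cov}+\frac H{d_{\min}\varepsilon^2}\Big).$$

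The first bound can be arbitrarily smaller than the second, because it does not require suboptimal actions to be covered. As $\varepsilon\to0$, the coefficient $\kappa_\varepsilon$ tends to $\max_{y\in\mathcal R}\sum_{s\in\mathcal R}P^{\pi^\star}_\star(y,s)/d(s,\pi^\star(s))$. This limit involves only the recurrent states of $\pi^\star$.

### 3.3 A stopping rule for communicating MDPs

RSVI runs without problem parameters, but it does not report whether $n$ was large enough. In a communicating MDP this can be certified from the data.

> **Algorithm 3: RSVI+$(\varepsilon,\delta)$**
>
> For $i=1,2,\dots$, put $n=2^i$ and $\delta_i=\delta/2^i$. Compute $\iota$ from $(n,\delta_i)$, and put $W=\lfloor n/(4C_0\iota^3)\rfloor$. Skip the round if $W=0$. Otherwise:
>
> 1. Run SNAP$(n,L,\delta_i)$ on the next $n$ transitions for all powers of two $L\in[2,n]$.
> 2. Divide the first $2\iota W$ of these transitions into windows of length $W$. Let $M$ be the smallest count of any pair in any window.
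> 3. If $M\ge1$ and some $L$ satisfies $2\big(1+\|\hat V_L\|_{\rm sp}+\iota^{14}L^2/M\big)\le\varepsilon L$, stop and output $\hat\pi_L$.

**Theorem 3.4.** *Consider a communicating MDP, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, RSVI+$(\varepsilon,\delta)$ stops after $\widetilde O(t_{\rm cov}+H/(d_{\min}\varepsilon^2))$ transitions and returns an $\varepsilon$-optimal policy.*

## 4 A Matching Lower Bound

All three terms are needed, whatever the memory of the learner. The construction, given in Appendix C, attaches two waiting states to the usual two-state example behind generative-model lower bounds such as [16].

**Theorem 4.1.** *Let $H\ge3$, $0<d_0\le1/9$, $T_1\ge2$, $T_2\ge100(H+1/d_0)$, $0<\varepsilon\le1/12$ and $0<\delta\le1/16$. There are two weakly communicating MDPs with the same rewards, behavior policy and initial state, both satisfying*
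$$\|h^\star\|_{\rm sp}\le H,\qquad t_{\rm hit}\le T_1,\qquad t_{\rm cov}\le T_2,\qquad d_{\min}\ge d_0,$$
*with the following property. If an algorithm observes $n$ transitions and returns an $\varepsilon$-optimal stationary policy with probability at least $1-\delta$ in both MDPs, then*
$$n\ge c\Big(T_1+T_2+\frac H{d_0\varepsilon^2}\Big)\ln\frac1\delta.$$

## 5 Conclusion

For a fixed behavior policy in a weakly communicating MDP, the minimax trajectory length is $\widetilde\Theta(t_{\rm hit}+t_{\rm cov}+H/(d_{\min}\varepsilon^2))$, and nearly linear memory suffices to attain it. The logarithmic factors in our upper bound are large, and we have not optimized them. It remains open whether $O(SA)$ memory suffices, and whether a policy gradient method such as the one in [5] can reach the same rate.

## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.1

Conditioning on the first transition from $\bar s$ gives
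$$1-q(s)=z\sum_yP^\pi(s,y)(1-p(y,s)),$$
which proves the first claim of (a). To reach the pair $\bar s$, the chain must first reach the state $s$. The strong Markov property therefore gives $p(s,s)\le p(y,s)$ for every $y$, and the second claim follows.

Let $d(s)=\sum_ad(s,a)$ and $G(y,s)=\sum_{t\ge0}z^t\,\mathbb P_y(s_t=s)$. Summing over successive visits to $\bar s$ gives $\pi_b(\pi(s)\mid s)\,G(y,s)=(1-p(y,s))/q(s)$. Equivalently,
$$G(y,s)/d(s)=(1-p(y,s))\,\omega(s).\tag{3}$$

Let $\tilde G$ be the same function for the time reversal of the behavior state chain on $\mathcal R$. Then $d(y)G(y,s)=d(s)\tilde G(s,y)$. The strong Markov property gives $\tilde G(s,y)\le\tilde G(y,y)=G(y,y)$. Applying (3) twice,
$$(1-p(y,s))\,\omega(s)\le G(y,y)/d(y)\le\omega(y).$$
Hence $(\omega(s)-\omega(y))^+\le p(y,s)\,\omega(s)$. Averaging over $y\sim P^\pi(s,\cdot)$ and using (a) proves (b).

Finally, average (3) over $y\sim d$. Stationarity gives
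$$\frac{d(\bar s)q(s)}{1-z}=1-\sum_yd(y)p(y,s).$$
Since $0\le p(y,s)\le(1-z)\mathbb E_y\tau_s$, this proves (c). ∎

### A.2 Proof of Lemma 2.2

Let $Y=F(y)+u$ with $y\sim P(\cdot\mid x)$. Put $\alpha=\mathbb EY$ and $\beta=1/\mathbb E[1/Y]$. The products of $(F(s_{i+1})+u)/\alpha$ and of $\beta/(F(s_{i+1})+u)$, taken over $i\in[b,t)$ with $x_i=x$, are nonnegative martingales in $t$ starting at one. By Ville's maximal inequality, both stay below $e^\iota$ with probability at least $1-2e^{-\iota}$.

Put $\lambda=e^{-\iota/N_t}$, with $\lambda=0$ if $N_t=0$. On the above event,
$$\lambda^2\beta\le\mathrm{LCB}_u(N_t,\Sigma_t)+u\le\alpha.$$
The upper bound is the first claim. For $v'=v+u$ we have $\lambda^2\beta\ge2\lambda v'-v'^2/\beta$, and so
$$\alpha-\lambda^2\beta\le\alpha-2v'+\frac{v'^2}\beta+2v'(1-\lambda)=\mathbb E\frac{(Y-v')^2}Y+2v'(1-\lambda).$$
The second claim follows from $1-\lambda\le\iota/\max\{N_t,1\}$. ∎

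### A.3 Proof of Lemma 2.3

Let $\phi(v)=(v+\eta)\ln(1+v/\eta)-v$ and $\Lambda=\ln(1+L/\eta)$. On $[0,L]$ we have $0\le\phi'\le\Lambda$, $0\le\phi(v)\le v\phi'(v)$ and $\phi''(v)=1/(v+\eta)$. By Taylor's theorem,
$$\chi(v,v')\le\eta+\frac{(v-v')^2}{v+v'+\eta}\le\eta+2\big[\phi(v)-\phi(v')-\phi'(v')(v-v')\big].$$
Take $v=D(y)$ and $v'=D(s)$, multiply by $\gamma\nu(s)w(s)P^\pi(s,y)$, and sum:
$$\gamma\nu(w\mathcal XD)\le\eta\nu(w)+2\Big[\gamma\nu\big(wP^\pi\phi(D)\big)-\gamma\nu\big(w\phi(D)\big)+\gamma\nu\big(w\phi'(D)(D-P^\pi D)\big)\Big].$$

Let $B$ denote the double sum in (1). From $w(s)\le w(y)+(w(s)-w(y))^+$ and $\gamma\nu P^\pi\le\nu$, we get
$$\gamma\nu\big(wP^\pi\phi(D)\big)\le\nu\big(w\phi(D)\big)+\Lambda B.$$
In addition,
$$(1-\gamma)\phi(D)+\gamma\phi'(D)(D-P^\pi D)\le\phi'(D)(D-\gamma P^\pi D)\le\Lambda|D-\gamma P^\pi D|.$$
These three displays and $\gamma\ge1/2$ give (1).

For (2), expand the square:
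$$\gamma\nu(\Gamma f)=\gamma\nu(P^\pi f^2)+\gamma\nu(f^2)-2\gamma\nu(fP^\pi f)\le2\nu\big(f(f-\gamma P^\pi f)\big).\qquad∎$$

## B Omitted proofs in Section 3

### B.1 Proof of Lemma 3.1

Normalize $0\le h^\star\le H$ and put $F=LJ^\star+h^\star$. Since $h^\star\ge0$, the optimality equation gives $r(s,a)+\gamma PF(s,a)\le F(s)$ for every pair. Since $h^\star-H\le0$, it also gives $r^{\pi^\star}+\gamma P^{\pi^\star}(F-H)\ge F-H$. By monotonicity of the Bellman operators,
$$F-H\le V^{\pi^\star}_L\le V_L^\star\le F.$$
Together with $P_\star^{\pi^\star}V_L^{\pi^\star}=LJ^\star$, this proves (a).

For (b), iterating the hypothesis gives $V\le V_L^\pi$. Multiplying the hypothesis by $P^\pi_\star$ gives $P^\pi_\star V/L\le J^\pi$. Every row of $P_\star^\pi$ is supported on $\mathcal R$ by Fact 1. ∎

### B.2 Contraction over one epoch

For the analysis, let SNAP continue forever with its parameters fixed. Let $V_t$ be the value vector after Step 1 at time $t$. It is nondecreasing in $t$, lies in $[0,L]$, and differs from $V_{t-1}$ only at $s_t$. Call $t$ a *$j$-mark* if $\xi_t\ge j$. The marks are independent of the trajectory.

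Fix $\pi$ and $s^\circ\in\mathcal R$, and write $\nu=\nu^\pi_{s^\circ,L}$ and $\kappa=\kappa_L^\pi$. Note that $\gamma\nu P^\pi\le\nu$. Define the residual
$$e_t=r^\pi+\gamma P^\pi V_t-V_t=(I-\gamma P^\pi)(V_L^\pi-V_t).$$
Then
$$|e_t|\le L,\qquad \nu(e_t)=\big(V_L^\pi(s^\circ)-V_t(s^\circ)\big)/L.\tag{4}$$

In this subsection, we condition on the history through Step 2 at an $m$-mark and relabel that time as $0$. We assume
$$s_0\in\mathcal R,\qquad V_0\le V_L^\star,\qquad T\ge16t_\pi.$$
Let $\zeta$ be the next $m$-mark, which is geometric with mean $T$. Our goal is the following lemma.

**Lemma B.1.** *Under these assumptions, $\mathbb E\,\nu(|e_\zeta|)\le\frac12\nu(|e_0|)+\beta$, where*
$$\beta=\frac{2g_\pi}L+\frac{H_\pi}{12L}+\frac{C\iota^{14}\kappa L}T.$$

**Notation.** A *$j$-interval* is a set $I=(b,b']$, where $0\le b<b'\le\zeta$ are consecutive $j$-marks. Let $\mathcal I_j$ be the collection of $j$-intervals, and put $D_I=V_{b'}-V_b$. Then
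$$D_I\ge0,\qquad\sum_{I\in\mathcal I_j}D_I\le L,\qquad D_I-\gamma P^\pi D_I=e_b-e_{b'}.\tag{5}$$

Let $p_j,q_j,\omega_j$ be the quantities of Section 2.1 for $z=1-2^{-j}$, and put $w_j=\omega_j/T$. We have $q_0=1$ and $q_j/2\le q_{j+1}\le q_j$, because the first $j$-mark in an excursion is a $(j+1)$-mark with probability $1/2$. Lemma 2.1(c) at level $m$ gives $1/2\le Td(\bar s)q_m(s)\le1$. Therefore
$$\frac{q_m}{q_j}\le w_j\le\frac{2q_m}{q_j}\le2,\qquad \nu(q_m)\le\frac\kappa T.\tag{6}$$

For a fixed $s\in\mathcal R$, a *visit* is a time $t\ge1$ with $x_t=\bar s$. Let $\mathcal V_s$ be the set of visits up to and including time $\zeta$. The successive visits $t_1<t_2<\cdots$ divide time into *gaps* $[0,t_1),[t_1,t_2),\dots$.

We first compare the residual at marks with the residual at visits.

**Lemma B.2.** *For each $s\in\mathcal R$ and $0\le j\le m$, with all vectors evaluated at $s$,*
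$$\mathbb Ee_\zeta^+\le\tfrac1{16}|e_0|+q_m\,\mathbb E\sum_{t\in\mathcal V_s}e_t^++2Lq_m,\tag{7}$$
$$w_j\,\mathbb E\sum_{(b,b']\in\mathcal I_j}|e_b-e_{b'}|\le4|e_0|+4\,\mathbb E|e_\zeta|+16Lq_m.\tag{8}$$

*Proof.* Let $\mathcal F_t$ be the history through Step 1 at time $t$. It determines $s_t$, $V_t$ and the event $\{t\le\zeta\}$, and it precedes the draws of $\xi_t$ and $a_t$. We have
$$|e_t(s)-e_{t-1}(s)|\le v_t:=\big(P^\pi(s,s_t)+\mathbf 1\{s_t=s\}\big)\big(V_t(s_t)-V_{t-1}(s_t)\big).$$

Call $t$ *$j$-exposed* if $[t,t')$ contains a $j$-mark, where $t'$ is the first visit at or after $t$. Given $\mathcal F_t$, this has probability $p_j(s_t,s)$. Let $Z_j$ be the sum of $v_t$ over the $j$-exposed times $t\in[1,\zeta]$. By Lemma 2.1(a),
$$\mathbb EZ_j=\sum_y\big(P^\pi(s,y)+\mathbf 1\{y=s\}\big)\,p_j(y,s)\,\mathbb E[V_\zeta(y)-V_0(y)]\le2Lq_j.\tag{9}$$

Let $\sigma$ be the start of the gap containing $\zeta$. All times in $(\sigma,\zeta]$ are $m$-exposed, so $|e_\zeta-e_\sigma|\le Z_m$. Given $\mathcal F_t$ and $x_t=\bar s$, the gap starting at $t$ contains a $j$-mark with probability $q_j$. A visit $t\le\zeta$ equals $\sigma$ exactly when its gap contains an $m$-mark. Thus, for $f_t=e_t^+$ or $f_t=|e_t|$,
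$$\mathbb Ef_\sigma=f_0\,\mathbb P(\sigma=0)+q_m\,\mathbb E\sum_{t\in\mathcal V_s}f_t.$$
Since $\mathbb P(\sigma=0)=\mathbb E\,p_m(s_1,s)\le t_\pi/T\le1/16$, the first choice of $f$ proves (7). The second choice gives
$$q_m\,\mathbb E\sum_{t\in\mathcal V_s}|e_t|\le\mathbb E|e_\zeta|+2Lq_m.\tag{10}$$

To prove (8), use $|e_b-e_{b'}|\le|e_b|+|e_{b'}|$ whenever $b$ and $b'$ lie in different gaps. Consider a gap that starts at $t$ and whose $j$-marks in $[0,\zeta]$ are $b_1<\dots<b_k$. Its contribution to the sum is at most
$$|e_{b_1}|+\sum_{i<k}|e_{b_{i+1}}-e_{b_i}|+|e_{b_k}|\le2|e_t|+2\sum_{t<t'\le b_k}v_{t'}.$$
Every time in the last sum is $j$-exposed. Summing over the gaps that contain a $j$-mark gives
$$\mathbb E\sum_{(b,b']\in\mathcal I_j}|e_b-e_{b'}|\le2|e_0|+2q_j\,\mathbb E\sum_{t\in\mathcal V_s}|e_t|+2\,\mathbb EZ_j.$$
Insert (9) and (10), multiply by $w_j$, and use (6). ∎

Next we bound the fluctuations of the snapshot differences. Put
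$$\Phi_j(s)=w_j(s)\sum_{I\in\mathcal I_j}\mathcal XD_I(s).$$

**Lemma B.3.** *For every $0\le j\le m$,*
$$\mathbb E\,\nu(\Phi_j)\le C\iota\Big(\nu(|e_0|)+\mathbb E\,\nu(|e_\zeta|)+\frac{\kappa L}T\Big).$$

*Proof.* Apply (1) to each $D_I$ with $w=w_j$ and $\eta=T^{-2}$, noting that $\ln(1+LT^2)\le\iota$. Sum over $I$ and take expectations.

The terms $2\eta\nu(w_j)$ total at most $4/T$, because $\mathbb E|\mathcal I_j|\le\mathbb E\zeta=T$. The first terms in the bracket are bounded using (5), (8) and (6). The double sums total at most $\kappa L/T$, by $\sum_ID_I\le L$ and Lemma 2.1(b). ∎

We now define a good event. Call an interval *visited* if it contains a visit. Let $\mathcal G$ be the event that $\zeta\le n$ and the following three statements hold.

- **(G1)** The conclusion of Lemma 2.2 holds for all $0\le b<n$, all pairs $x$, all $u\in\mathcal U$ and all $j\le m$, with $F=U_j-U_{j+1}$ taken after Step 2 at time $b$.
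- **(G2)** For all $s\in\mathcal R$ and $j\le k\le m$, each $k$-interval contains at most $2\iota q_j(s)/q_k(s)$ visited $j$-intervals.
- **(G3)** For all $j<m$, each $(j+1)$-interval contains at most $2\iota$ intervals of $\mathcal I_j$.

The $0$-intervals are single times. So (G2) implies that each $k$-interval contains at most $2\iota/q_k(s)$ visits.

**Lemma B.4.** *We have $\mathbb P(\mathcal G^c)\le n^{-2}$, and $V_\zeta\le V_L^\star$ on $\mathcal G$.*

*Proof.* First, $\mathbb P(\zeta>n)\le e^{-n/T}\le e^{-\iota}$. Since $m+1\le n$ and $|\mathcal U|\le3n$, (G1) fails with probability at most $6n^3SAe^{-\iota}$.

For (G2), fix $s,j,k$. List in order the gaps after the initial one that contain a $j$-mark. By the strong Markov property, each listed gap independently contains a $k$-mark with probability $q_k/q_j$.

Suppose a $k$-interval contains $N$ visited $j$-intervals. The gaps between its first and last visits contain no $k$-mark, and at least $N-1$ of them contain a $j$-mark. If $\zeta\le n$ and $N>2\iota q_j/q_k$, the list therefore has a run of $\lceil\iota q_j/q_k\rceil$ failures that starts among its first $n$ entries. This has probability at most $ne^{-\iota}$.

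Similarly, a violation of (G3) requires $2\iota$ consecutive $j$-marks none of which is a $(j+1)$-mark. On $\{\zeta\le n\}$, this has probability at most $n4^{-\iota}$ for each $j$. A union bound gives $\mathbb P(\mathcal G^c)\le9n^3SAe^{-\iota}\le n^{-2}$.

On $\mathcal G$, every estimate at a time $t\in[1,\zeta]$ satisfies $\hat Q(a)\le r(s_t,a)+\gamma PV_{t-1}(s_t,a)$. Induction from $V_0\le V_L^\star$ proves the last claim. ∎

The next lemma bounds the residual at visits by a small multiple of the fluctuations.

**Lemma B.5.** *Let $1/n\le\theta\le1/2$. On $\mathcal G$, every $s\in\mathcal R$ satisfies*
$$q_m(s)\sum_{t\in\mathcal V_s}e_t^+(s)\le C\theta\iota^3\sum_{k=0}^m\Phi_k(s)+\frac{2\theta\iota}L\,\Gamma V_0(s)+\frac{C\iota^4}{\theta^2}Lq_m(s).$$

*Proof.* Fix $s$ and write $q_j=q_j(s)$ and $w_j=w_j(s)$. At a visit $t$, let $\ell_{j,t}\ge0$ be $P(U_j-U_{j+1})(\bar s)$ minus the lower bound used for it in Step 1. By (G1), $\hat Q\le1+\gamma L=L$, so the clipping in Step 1 is inactive. Hence
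$$e_t^+(s)\le\sum_{j=0}^m\ell_{j,t}+P^\pi(V_t-V_{t-1})(s).$$
The last terms sum to at most $L$ over all $t$. It remains to sum the $\ell_{j,t}$.

*One interval.* During Step 1 at the times of $I=(b,b']\in\mathcal I_j$, the difference $U_j-U_{j+1}$ is a fixed vector $F_I$, whose statistics were reset at time $b$. At the $i$-th visit in $I$, at least $i-1$ samples of $\bar s$ have been recorded for it. Apply (G1) with $v=F_I(s)$, together with (G2) and $\sum_{i\le n}1/\max\{i-1,1\}\le\iota$. For every $u\in\mathcal U$ with $u\ge F_I(s)$, we obtain
$$\sum_{t\in\mathcal V_s\cap I}\ell_{j,t}\le\frac{2\iota}{q_j}\sum_yP^\pi(s,y)\frac{(F_I(y)-F_I(s))^2}{F_I(y)+u}+4\iota^2u\,\mathbf 1\{I\text{ is visited}\}.\tag{11}$$
This holds simultaneously for all such $u$, so we may choose $u$ using the whole trajectory.

*Level $m$.* There is one interval, and $F_I=V_0$. Choosing $u\in\mathcal U\cap[L/\theta,2L/\theta]$ gives
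$$q_m\sum_{t\in\mathcal V_s}\ell_{m,t}\le\frac{2\theta\iota}L\,\Gamma V_0(s)+\frac{8\iota^2}\theta Lq_m.\tag{12}$$

*Level $j<m$.* Here $F_I$ is the sum of $D_{I'}$ over the $j$-intervals $I'$ that precede $I$ in the same $(j+1)$-interval. By (G3), each $D_{I'}$ occurs in at most $2\iota$ of the vectors $F_I$.

We choose the shift from a coarser level $k$, in one of two ways.

- **Case 1: some level $k$ has $q_k\le\theta q_j$.** Take the smallest such $k$, and put $c_K=D_K(s)$ for $K\in\mathcal I_k$.
- **Case 2: there is no such level.** Take $k=m$, and put $c_K=L$ for the single interval $K\in\mathcal I_m$.

In both cases $k>j$, $q_k\ge\theta q_j/2$ and $\sum_Kc_K\le L$. For a $j$-interval $I\subset K$, we have $F_I\le D_K$ and $F_I(s)\le c_K$. For all such $I$, use in (11) a shift $u_K\in\mathcal U$ with
$$c_K/\theta\le u_K\le2c_K/\theta+2/n.$$
By (G2), each $K$ contains at most $4\iota/\theta$ visited $j$-intervals. Since $\zeta\le n$, the second terms of (11) total at most
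$$4\iota^2\big(8\iota L/\theta^2+2\big)\le40\iota^3L/\theta^2.$$

For the first terms of (11), we claim that
$$\frac{(F_I(y)-F_I(s))^2}{F_I(y)+u_K}\le4\theta\,\chi(F_I(y),F_I(s))+F_I(y)\,\mathbf 1\{D_K(y)>3c_K\}.\tag{13}$$
If $F_I(y)\le3c_K$, then $F_I(y)+F_I(s)\le4\theta u_K$, and the first term on the right suffices. Otherwise $F_I(y)>F_I(s)$, so the left side is at most $F_I(y)$, and the indicator equals one. This proves (13).

In Case 2 the indicator always vanishes. In Case 1, the inequality $D_K(y)>3D_K(s)$ implies $D_K(y)\le3\chi(D_K(y),D_K(s))$. Now sum (13) over $I$ and average over $y\sim P^\pi(s,\cdot)$. By subadditivity of $\chi$ and the multiplicity bound $2\iota$, the result is at most
$$8\theta\iota\sum_{I\in\mathcal I_j}\mathcal XD_I(s)+6\iota\,\mathbf 1\{\text{Case 1}\}\sum_{K\in\mathcal I_k}\mathcal XD_K(s).$$
By (6), $q_m/q_j\le w_j$. In Case 1 we also have $q_m/q_j\le\theta q_m/q_k\le\theta w_k$. Therefore
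$$q_m\sum_{t\in\mathcal V_s}\ell_{j,t}\le16\theta\iota^2\big(\Phi_j(s)+\Phi_k(s)\big)+\frac{40\iota^3}{\theta^2}Lq_m.$$
Summing over the $m\le\iota$ levels $j<m$ and adding (12) proves the lemma. ∎

*Proof of Lemma B.1.* Put $\theta=c_0\iota^{-5}$, where the universal constant $c_0\le1/2$ is chosen below. If $T<1/\theta$, then $\beta\ge L$ for large enough $C$, and the claim follows from (4). So assume $\theta\ge1/T\ge1/n$.

Apply (2) to $f=V_L^\pi-\min V_L^\pi$, which satisfies $0\le f\le H_\pi$ and $f-\gamma P^\pi f\le1$. Apply it also to $f=V_L^\pi-V_0$, which satisfies $|f|\le L$ and $f-\gamma P^\pi f=e_0$. Since $\Gamma(f-f')\le2\Gamma f+2\Gamma f'$,
$$\nu(\Gamma V_0)\le8H_\pi+8L\,\nu(|e_0|).$$
Outside $\mathcal G$, the Cauchy–Schwarz inequality, $\mathbb E\zeta^2\le2T^2$ and Lemma B.4 give
$$\mathbb E\Big[\mathbf 1_{\mathcal G^c}\sum_{t\in\mathcal V_s}e_t^+(s)\Big]\le L\,\mathbb E[\zeta\mathbf 1_{\mathcal G^c}]\le2L.$$

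Average (7) over $s\sim\nu$, and insert these two bounds, Lemmas B.5 and B.3, and (6). For a universal $C_1\ge1$ that does not depend on $c_0$,
$$\mathbb E\,\nu(e_\zeta^+)\le\tfrac1{16}\nu(|e_0|)+C_1\theta\iota^5\Big(\nu(|e_0|)+\mathbb E\,\nu(|e_\zeta|)+\frac{H_\pi}L\Big)+\frac{C_1\iota^4\kappa L}{\theta^2T}.$$
Choose $c_0=1/(48C_1)$.

By (4) and Lemma B.4, $-\nu(e_\zeta)\le g_\pi/L$ on $\mathcal G$, and $-\nu(e_\zeta)\le1$ always. Using $|e|=2e^+-e$ and $\mathbb P(\mathcal G^c)\le\kappa L/T$, we conclude that
$$\mathbb E\,\nu(|e_\zeta|)\le\tfrac16\nu(|e_0|)+\tfrac1{24}\mathbb E\,\nu(|e_\zeta|)+\frac{H_\pi}{24L}+\frac{g_\pi}L+\frac{C\iota^{14}\kappa L}T.$$
Rearranging proves the lemma. ∎

### B.3 Proof of Proposition 3.2

Return to the original time labels. Since $T>n/(2\iota^3)$, taking $C_0\ge32$ ensures $T\ge16t_\pi$.

Except with probability $6n^3SAe^{-\iota}$, all lower bounds used before time $n$ are valid. On this event, each assignment in Step 1 satisfies
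$$V_t(s_t)\le r(s_t,\hat a)+\gamma PV_{t-1}(s_t,\hat a),$$
where $V_{-1}=0$. The inequality $V\le r^{\hat\pi}+\gamma P^{\hat\pi}V$ holds initially, and it is preserved because $V$ only increases. This proves the first claim. By Lemma 3.1(b), it also gives $V_t\le V_L^\star$ for all $t<n$.

Let $b_0<b_1<\cdots$ be the $m$-marks at or after the entrance into $\mathcal R$. For fixed $s^\circ\in\mathcal R$, put
$$Y_i=\nu(|e_{b_i}|)\,\mathbf 1\{V_{b_i}\le V_L^\star\}.$$
The indicator is nonincreasing in $i$. Hence Lemma B.1 shows that, given the history at $b_i$, the mean of $Y_{i+1}$ is at most $Y_i/2+\beta$. The conditional mean of $Y_{i+\iota}$ is then at most $2^{-\iota}L+2\beta\le3\beta$. So $Y_{i+\iota}\le6\beta$ with conditional probability at least $1/2$.

Apply this to $\iota$ consecutive groups of $\iota$ epochs. Except with probability $S2^{-\iota}$, for every $s^\circ\in\mathcal R$ there is an $i\le\iota^2$ with $Y_i\le6\beta$.

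By Fact 2, the trajectory enters $\mathcal R$ by time $n/2$ except with probability $2^{-\iota}$. The number of $m$-marks in $[n/2,n)$ is binomial with mean at least $\iota^3/3\ge2(\iota^2+1)$. By the Chernoff bound, it is at least $\iota^2+1$ except with probability $e^{-\iota^3/24}\le e^{-\iota}$. On these two events, $b_{\iota^2}<n$.

The failure probabilities sum to at most $\delta/(2n)$. When no failure occurs, monotonicity and (4) give, for every $s^\circ\in\mathcal R$,
$$V_L^\star(s^\circ)-\hat V_L(s^\circ)\le g_\pi+6L\beta\le13g_\pi+\frac{H_\pi}2+\frac{C_0\iota^{17}\kappa L^2}n.\qquad∎$$

### B.4 Proof of Theorem 3.3

Apply Proposition 3.2 with $\pi=\pi^\star$ to all horizons. The total failure probability is at most $\delta/2$. By Fact 2, the trajectory enters $\mathcal R$ by time $n/2$ and then sees every state of $\mathcal R$ during $[n/2,n]$, except with probability $(S+1)2^{-\iota}\le\delta/2$. In that case $R=\mathcal R$.

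On these events, Lemma 3.1(b) shows that the output policy has average reward at least $\max_L\min_{\mathcal R}\hat V_L/L$ from every state.

Lemma 3.1(a) gives $g_{\pi^\star}\le H$, $H_{\pi^\star}\le2H$ and $V_L^\star\ge LJ^\star-H$. Let $L$ be the power of two in $[30H/\varepsilon,60H/\varepsilon)$. For large enough $C$, the hypothesis on $n$ gives $L\le n$ and
$$\frac{\min_{\mathcal R}\hat V_L}L\ge J^\star-\frac{15H}L-\frac{C_0\iota^{17}\kappa_\varepsilon L}n\ge J^\star-\varepsilon.\qquad∎$$

### B.5 Proof of Theorem 3.4

Condition on the start of round $i$. Here $t_{\rm hit}=0$.

*The counts certify coverage.* Call an integer $k\ge0$ *safe* if the following holds for every state $y$ and pair $x$: a trajectory started at $y$ contains $x$ at least $k$ times among its first $2W$ pairs with probability at least $1/2$.

Let $k\ge1$ be the least unsafe integer, witnessed by $(y,x)$. If $M\ge k$, then each odd-numbered window contains the state $y$. After its first occurrence there, $x$ appears $k$ times by the end of the next window. By the strong Markov property, this happens for all $\iota$ pairs of windows with probability at most $2^{-\iota}$. Outside that event, $M$ is safe.

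If $M\ge1$ is safe, repeated trials give $t_\pi\le4W\le n/(C_0\iota^3)$ for every $\pi$. Starting the chain from stationarity gives $2Wd_{\min}\ge M/2$. Thus the hypothesis of Proposition 3.2 holds, and
$$\frac{C_0\iota^{17}\kappa^\pi_LL^2}n\le B_L:=\frac{\iota^{14}L^2}M.$$

*Correctness.* In rounds where its deterministic hypothesis holds, apply Proposition 3.2 to each horizon with a discounted-optimal policy $\pi$. Then $g_\pi=0$. Work on these events, and suppose that $M\ge1$ is safe.

Put $E=\max_s(V_L^\star-\hat V_L)(s)$. Since $\hat V_L\le V_L^\star$,
$$E\le H_\pi/2+B_L,\qquad H_\pi\le1+\|\hat V_L\|_{\rm sp}+E.$$
Hence $E\le1+\|\hat V_L\|_{\rm sp}+2B_L$. By Lemma 3.1, for every $s$,
$$L\big(J^\star-J^{\hat\pi_L}(s)\big)\le\max V_L^\star-\min\hat V_L\le E+\|\hat V_L\|_{\rm sp}\le2\big(1+\|\hat V_L\|_{\rm sp}+B_L\big).$$
So every policy that passes the test is $\varepsilon$-optimal.

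*Termination.* Suppose $W\ge8\iota t_{\rm cov}$, and put $k=\lceil Wd_{\min}/(8\iota)\rceil$. By Kac's formula, the expected number of steps needed for $k$ visits to a given pair is at most
$$t_{\rm cov}+(k-1)/d_{\min}\le W/(4\iota).$$
By Fact 2, $M\ge k$ except with probability $2\iota SA2^{-\iota}$.

Since $H_\pi\le2H$, we have $\|\hat V_L\|_{\rm sp}\le H_\pi+E\le3H+B_L$. The left side of the test is therefore at most $8H+4B_L$. For the power of two $L\in[16H/\varepsilon,32H/\varepsilon)$, the test passes once $M\ge256\iota^{14}H/\varepsilon^2$. All these requirements, including $L\le n$, hold when
$$n\ge C\iota^{18}\Big(t_{\rm cov}+\frac H{d_{\min}\varepsilon^2}\Big).$$

The failure probability in round $i$ is at most $\delta_i/2+(1+2\iota SA)2^{-\iota}\le\delta_i$, and $\sum_i\delta_i=\delta$. Rounds $1,\dots,i$ use fewer than $2^{i+1}$ transitions in total, which proves the theorem. ∎

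## C Omitted proofs in Section 4

### C.1 Proof of Theorem 4.1

*Construction.* Put $\Delta=6\varepsilon$, $\lambda=60/T_2$ and $J=1/(2-\Delta)$. The states are $\{o,w,0,1\}$, the actions are $\{-1,0,1\}$, and the initial state is $o$. For $\sigma\in\{-1,1\}$, the transition probabilities between distinct states under action $a$ are
$$o\to w:\ \frac1{T_1},\qquad w\to0:\ \lambda,\qquad0\to w:\ \lambda,\qquad0\to1:\ \frac1H,\qquad1\to0:\ \frac{1-\sigma a\Delta}H.$$
The remaining probability is on self-loops. The rewards at $o,w,0,1$ are $J,J,0,1$ respectively, for every action. In every state, the behavior policy plays each of the actions $\pm1$ with probability $3d_0$.

*Parameters.* Both MDPs are weakly communicating, with $\mathcal R=\{w,0,1\}$ and $t_{\rm hit}=T_1$. The optimality equation holds with $J^\star=J$, $h^\star(1)=HJ\le H$, and $h^\star=0$ at the other states.

The behavior state chain has the uniform stationary distribution on $\mathcal R$, so $d_{\min}=d_0$. The commute times across its two edges are $3/\lambda$ and $3H$. Hence the expected time from any recurrent pair to any other is at most $1+3/\lambda+3H+1/d_0$. Visiting the nine pairs in a fixed order gives
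$$t_{\rm cov}\le1+9(1+3/\lambda+3H+1/d_0)\le T_2.$$

*Reduction to testing.* Consider a stationary policy whose mean action at state $1$ is $\bar a$. Its stationary distribution on $(w,0,1)$ is proportional to $(1,1,v)$, where $v=1/(1-\sigma\bar a\Delta)$. If $\sigma\bar a\le0$, then $v\le1$, and its average reward is
$$\frac{J+v}{2+v}\le\frac{J+1}3=J-\frac\Delta{3(2-\Delta)}<J-\varepsilon.$$
An $\varepsilon$-optimal policy therefore reveals $\sigma$. Writing $\mathbb P_\pm$ for the laws of the two trajectories, we must have
$$\sum_{\text{paths}}\min\{\mathbb P_+,\mathbb P_-\}\le2\delta.\tag{14}$$

*The waiting terms.* Paths that avoid state $0$ have the same probability under both laws. Their total probability is at least
$$\max\{(1-1/T_1)^n,(1-\lambda)^n\}\ge\exp\big(-2n\min\{1/T_1,\lambda\}\big).$$
By (14), $n\ge\frac12\max\{T_1,T_2/60\}\ln(1/(2\delta))$.

*The statistical term.* The two transition laws differ only when an action $\pm1$ is played at state $1$. At each step, this has probability at most $6d_0$. The Bernoulli bound $\mathrm{kl}(\alpha,\alpha')\le(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$ shows that such a step has divergence at most $16\Delta^2/H$. By the chain rule,
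$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le96\,nd_0\Delta^2/H.$$
The Bretagnolle–Huber inequality [14, Lemma 2.6] states that the left side of (14) is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_+\|\mathbb P_-))$. Therefore
$$n\ge\frac H{96\,d_0\Delta^2}\ln\frac1{4\delta}.$$
Combining the two lower bounds on $n$, and using $\Delta=6\varepsilon$ and $\delta\le1/16$, proves the theorem. ∎
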